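\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mP}{\mathcal P}
\newcommand{\mD}{\mathcal D}
\newcommand{\mL}{\mathcal L}
\newcommand{\mO}{\mathcal O}
\newcommand{\mU}{\mathcal U}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{Sharp Lower Bounds for Direct Data-driven Property Identification\\ from a Single Noise-free Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

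\begin{document}
\maketitle

\begin{abstract}
When the state of an unknown system can be reset, many of its properties can be identified from far fewer samples than its model. This paper shows that almost all of this saving is lost on a single trajectory. We consider noise-free systems with $n$ measured states, $m$ inputs, and a drift that combines $N$ known polynomials. The dictionary must satisfy an irreducibility condition, which holds for linear systems ($N=n$) and for full polynomial dictionaries in two or more variables. Suppose that a property is somewhere decided by the sign of one polynomial with nonzero gradient, as is the case for every semialgebraic property that holds on an open set and fails on another. We prove that, from a generic initial state, no experiment with fewer than $N$ samples has worst-case error probability below $1/2$. This holds for online and randomized inputs, and for arbitrarily small open priors around the boundary. The bound is attained, and $N+m$ samples identify almost every model. For controllable linear systems and deterministic online inputs, we further show that nothing at all is saved in two cases: every nontrivial property of the state matrix, and every nontrivial property of a single-input system with arbitrary initial state, needs exactly $n+m$ samples in the worst case.
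\end{abstract}

\section{Introduction}

Direct data-driven methods aim to answer questions about a system without first building its model. Their value in terms of samples depends on two questions: (a) which properties can be identified with fewer samples than the model, and (b) whether the saving remains when the experimenter cannot set the state.

\citet{kang} answered (a) for offline experiments on linear systems in which the state is reset before every sample. They attach to each property $\mP$ a minimum subspace $\mL_\mP$, whose dimension is the number of samples needed for property identification (ID). For instance, one sample decides whether a given entry of the state matrix is zero, whereas system ID takes $n+m$. They leave open what happens on a single trajectory, and they also ask about online design and prior information. This paper treats the single trajectory, with online design and open priors allowed.

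Trajectory lengths have mostly been studied one task at a time. For system ID, a persistently exciting (PE) input of order $n+1$ is sufficient \citep{willems}, and it is necessary if the input is fixed in advance \citep{shakouriA}. Online design reduces the length to $n+m$ \citep{waarde}; see \citet{camlibel} for input-output data and \citet{boulle} for analytic dictionaries. Shortest experiments for stabilization are studied by \citet{gramlich}, \citet{shakouriB} and \citet{peregudin}. The last work shows in particular that robust stabilization of single-input plants needs $n+1$ samples even with deterministic online inputs. The informativity tests of \citet{informativity} give lower bounds for stability, controllability and stabilizability. We are not aware of an earlier lower bound on the trajectory length that applies to general properties.

Such a bound does not follow from counting parameters, because a property is a single bit and may involve a single parameter. Moreover, an online design can use feedback and a good nominal model to steer the state towards informative points, and the informative points of a nonlinear property vary with the system.

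Our main result (Theorem~\ref{main}) shows that none of this avoids the cost of learning the drift. We say that a property has a \emph{face} if, in some ball of systems, it is decided by the sign of one polynomial with nonzero gradient. For the polynomial dictionaries of Assumption~\ref{ass}, and from every initial state outside a proper algebraic set, a property with a face cannot be identified better than by a coin toss, in the worst case, with fewer than $N$ samples. Here $N$ is the size of the dictionary. Since $N+m$ samples identify almost every model, the direct approach saves at most $m$ samples.

We then sharpen the result for linear systems. Firstly, we find the exact local cost of a linear constraint on the system matrices, and we extend the bound $n$ to all nontrivial semialgebraic properties for deterministic designs, connected open priors and open sets of initial states. Secondly, we consider deterministic designs that must work for all controllable systems. Every nontrivial property of $A$ then needs exactly $n+m$ samples, and so does every nontrivial property when $m=1$ and the initial state is arbitrary. No regularity of the property is assumed here. Thirdly, let a property of $A$ hold on an open set and fail on another. An input fixed in advance identifies it, for all controllable systems and initial states, if and only if the input is PE of order $n+1$.

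The central step is Lemma~\ref{key}. If short trajectories could follow an algebraic hypersurface of systems, we could build a polynomial in the observed states that does not depend on the initial state. Evaluating it at an equilibrium shows that it is constant. The passage to randomized designs uses Le Cam's method of two mixed hypotheses \citep{tsybakov}. Placing a prior on the matrix and fixing the random seed is also the usual route to lower bounds for matrix-vector queries \citep{sun,derezinski}, which correspond to experiments with resets.

Section~\ref{sec_pf} formulates the problem, and Section~\ref{sec_main} proves the main bound. Sections~\ref{sec_lin} and~\ref{sec_off} treat online and offline designs for linear systems. Section~\ref{sec_con} discusses the limits of the results.

\section{Problem formulation}\label{sec_pf}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=A\phi(x_t)+Bu_t=\theta z_t,\qquad \theta=[A,B],\quad z_t=\begin{bmatrix}\phi(x_t)\\ u_t\end{bmatrix}.
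\end{equation}
The state $x_t\in\R^n$ is measured, $u_t\in\R^m$ with $m\ge1$, and the dictionary $\phi:\R^n\to\R^N$ is known. The parameter $\theta\in\Sigma=\R^{n\times(N+m)}$ is unknown. A prime denotes transposition, without conjugation.

\begin{assum}\label{ass}
The components of $\phi$ are linearly independent real polynomials of maximal degree $d$. Their complex span contains a polynomial of degree $d$ that is irreducible over $\C$.
\end{assum}

This is assumed throughout. It holds for \emph{linear systems}, where $\phi(x)=x$. For $n\ge2$ it also holds if $\phi$ lists all monomials of degrees $1,\dots,d$, with or without the constant, since $a^d+b$ is irreducible in the variables $a,b$. Theorem~\ref{main} also applies to input terms $B\psi(x_t,u_t)$ with a known Borel map $\psi$, because a designer who chooses the value of $\psi$ freely can only do better.

\begin{example}[Structure]\label{ex1}
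For a linear system, the reset sample $(x,u)=(e_1,0)$ decides whether $a_{11}=0$. If $B$ is invertible, a designer who knows the model can steer any initial state to $e_1$ in one step. One may therefore hope that an accurate nominal model makes a few samples sufficient. We will see that $n$ samples are needed.
\end{example}

\begin{example}[Local stability]\label{ex2}
Let $n\ge2$ and let $\phi$ list the monomials of degrees $1,\dots,d$. We ask whether the linearization at the origin is Schur stable. With resets, $d$ samples on each coordinate axis determine the linearization, so $nd$ samples suffice. On a trajectory from a generic state we will need $\binom{n+d}{d}-1$. For $n=d=10$ these numbers are $100$ and $184\,755$.
\end{example}

\subsection{Trajectory data, designs and sufficient richness}

A trajectory of length $T$ gives the data $\mD=(x_0,\dots,x_T,u_0,\dots,u_{T-1})$. We write
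\[
Z=[z_0,\dots,z_{T-1}],\qquad \Sigma_\mD=\{\theta\in\Sigma \mid \theta Z=[x_1,\dots,x_T]\}.
\]
A property $\mP$ is a set $\Sigma_\mP\subseteq\Sigma$. The \emph{verdict} of $\theta$ is the truth value of $\theta\in\Sigma_\mP$. The prior information is an open set $\Sigma_0\subseteq\Sigma$ that contains the true system, and $\mP$ is \emph{nontrivial} if both verdicts occur in $\Sigma_0$.

A \emph{design of length $T$} chooses each $u_t$, $t<T$, as a Borel function of $x_0,\dots,x_t$ and a random seed $\omega$. It then announces a verdict as a Borel function of $x_0,\dots,x_T$ and $\omega$. It is \emph{deterministic} if it ignores $\omega$. The following definition adapts that of \citet{kang}.

\begin{defi}
Let $\mX_0\subseteq\R^n$. A deterministic design is \emph{sufficiently rich} for $\mP$ on $\Sigma_0\times\mX_0$ if, for every true system in $\Sigma_0$ and every $x_0\in\mX_0$, all systems in $\Sigma_\mD\cap\Sigma_0$ have the same verdict.
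\end{defi}

\subsection{Faces of a property}

\begin{defi}
A \emph{face} of $\mP$ is a pair $(f,\mO)$ of a real polynomial $f$ on $\Sigma$ and an open ball $\mO\subseteq\Sigma_0$ with the following properties. The gradient $\nabla f=[\nabla_Af,\nabla_Bf]$ has no zero in $\mO$. On $\mO$, the verdict is non-constant and depends only on $\operatorname{sign}f\in\{-1,0,1\}$. The \emph{input rank} of the face is
\[
r=\min\{\rank\nabla f(\theta)-\rank\nabla_Af(\theta)\mid \theta\in\mO,\ f(\theta)=0\}\in\{0,\dots,m\}.
\]
\end{defi}

The property $a_{11}=0$ has a face. The next lemma covers stability, gain bounds and similar specifications. Standard facts on semialgebraic sets are taken from \citet{bcr} and \citet{dries}.

\begin{lemma}\label{face}
Let $\Sigma_0$ be connected and $\Sigma_\mP$ semialgebraic. If both $\Sigma_\mP$ and its complement have interior points in $\Sigma_0$, then $\mP$ has a face.
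\end{lemma}

\begin{proof}
The verdict is determined by the signs of finitely many pairwise non-proportional irreducible real polynomials. Let $S$ be the set where two of them vanish, or where one vanishes together with its gradient. It has codimension at least two, so $\Sigma_0\setminus S$ is connected and contains both verdicts. Hence the verdict is not locally constant at some point of $\Sigma_0\setminus S$. Exactly one of the polynomials vanishes there. This polynomial and a small ball form a face.
\end{proof}

\section{The minimum trajectory length for property ID}\label{sec_main}

\subsection{The lower bound and a design that attains it}

\begin{theo}\label{main}
Let $(f,\mO)$ be a face of $\mP$ with input rank $r$. There is a proper algebraic set $\mathcal E\subset\R^n$, depending only on $f$ and $\phi$, such that for every $x_0\notin\mathcal E$ and every design of length $T<N+r$,
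\[
\sup_{\theta\in\mO}\ \Pr\nolimits_\theta(\text{the announced verdict is wrong})\ \ge\ \tfrac12 .
\]
\end{theo}

The design may depend on $x_0$, $f$ and $\mO$, and the ball may be arbitrarily small. The proof occupies the next two subsections. With bounded inputs, the hard systems can be kept away from the boundary by a margin that does not depend on the design.

\begin{coro}\label{margin}
In Theorem~\ref{main}, let the signs $+1$ and $-1$ have opposite verdicts, and fix $x_0\notin\mathcal E$ and $\bar u,\delta>0$. There is $\varepsilon>0$ such that every design with $T<N$ and $\|u_t\|\le\bar u$ errs with probability at least $\frac12-\delta$ for some $\theta\in\mO$ with $|f(\theta)|=\varepsilon$.
\end{coro}

\begin{proof}
See Appendix~\ref{app_margin}.
\end{proof}

For the upper bound, let $\mU=\{0\}\times\R^m\subset\R^{N+m}$.

\begin{prop}\label{upper}
Let $\mL\subseteq\R^{N+m}$ be a subspace and let $\phi(x_0)\ne0$. There is a deterministic design of length $N+\dim(\mL\cap\mU)$ whose data determine the restriction of $\theta$ to $\mL$, for all $\theta$ outside a proper algebraic set.
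\end{prop}

\begin{proof}
A complement of $\mL\cap\mU$ in $\mL$ lies in $\im[I,K']'$ for some gain $K$. Apply $u_t=K\phi(x_t)$ for $N$ steps. Then apply $u_t=K\phi(x_t)+v_t$, where the vectors $[0,v_t']'$ run through a basis of $\mL\cap\mU$. We obtain $\im Z\supseteq\mL$ whenever
\begin{equation}\label{basis}
\det[\phi(x_0),\dots,\phi(x_{N-1})]\ne0 .
\end{equation}
This determinant is a polynomial in $F=A+BK$. It is nonzero, since we can first choose points $x_1,\dots,x_{N-1}$ satisfying \eqref{basis} and then an $F$ that generates them.
\end{proof}

Thus, for almost every system, $N+m$ samples identify the model and $N$ samples identify any property of $A$. For linear systems one may take $\mL=\mL_\mP$.

\subsection{Short trajectories do not follow a hypersurface}

A real or complex path $(x_0,\dots,x_t)$ is \emph{regular} if $\phi(x_0),\dots,\phi(x_{t-1})$ are linearly independent. We start with a general position statement of a classical kind.

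\begin{lemma}\label{position}
For $1\le t<N$, the tuples $(x_0,\dots,x_{t-1})\in\C^{nt}$ for which $\phi(x_0),\dots,\phi(x_{t-1})$ are dependent form an algebraic set of codimension at least two.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_pos}.
\end{proof}

\begin{lemma}\label{key}
Let $f$ be a nonzero real polynomial on $\Sigma$ and let $1\le t<N$. There is an algebraic set $\mY_t\subset\R^{n(t+1)}$ of codimension at least two with the following property. Every path outside $\mY_t$ is regular, and, whatever inputs $u_0,\dots,u_{t-1}$ are attached to it, $f$ does not vanish identically on $\Sigma_\mD$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the inputs.} Expand $f$ in terms that are homogeneous in $B$, and let $f_k$ be the nonzero term of lowest degree $k$. Choose a real $B_0$ such that $g(F)=f_k([F,B_0])$ is a nonzero polynomial of $F$.

Take a real regular path and any inputs, and suppose that $f$ vanishes on $\Sigma_\mD$. Choose $K$ with $K\phi(x_i)=u_i$ for $i<t$. For every real solution $F$ of
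\begin{equation}\label{aut}
F\phi(x_i)=x_{i+1},\qquad i<t,
\end{equation}
and every $s\in\R$, the system $[F-sB_0K,\,sB_0]$ lies in $\Sigma_\mD$. The value of $f$ there is $s^kg(F)+O(s^{k+1})$. Hence $g$ vanishes on all real solutions of \eqref{aut}, and so on all complex ones.

Let $Y$ be the set of complex regular paths for which $g$ vanishes on all solutions of \eqref{aut}. It is Zariski closed in the set of regular paths, since the solutions have local rational parametrizations. By Lemma~\ref{position}, it suffices to show that $Y$ has codimension at least two. We then take for $\mY_t$ the real paths that lie in the closure of $Y$ or are not regular.

\emph{Step 2: a polynomial that ignores the initial state.} Suppose that $Y$ has codimension at most one. Then there is a non-constant polynomial $q$ such that every regular path with $q=0$ lies in $Y$. For $(F,x_0)\in\C^{n\times N}\times\C^n$, generate the orbit $x_{i+1}=F\phi(x_i)$ and define the polynomial
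\[
Q(F,x_0)=q(x_0,\dots,x_t).
\]
Let $E$ be the set of pairs $(F,x_0)$ whose orbit is not regular. Consider the pairs for which $\phi(x_j)$ is the first dependent vector, where $j<t$. By Lemma~\ref{position}, the tuple $(x_0,\dots,x_j)$ lies in a set of dimension at most $n(j+1)-2$. For each such tuple, $F$ lies in an affine space of dimension $n(N-j)$. Thus $\dim E\le nN+n-2$, and the closure of $E$ contains no hypersurface.

By the choice of $q$,
\[
\{Q=0\}\subseteq E\cup\{(F,x_0)\mid g(F)=0\}.
\]
Therefore $Q\ne0$, and $g$ vanishes on every irreducible component of $\{Q=0\}$. Every irreducible factor of $Q$ then divides $g$. It follows that $Q$ does not depend on $x_0$.

\emph{Step 3: evaluation at an equilibrium.} Take a regular path and a point $a$ with $\phi(a)\notin\spn\{\phi(x_0),\dots,\phi(x_{t-1})\}$. Since $t<N$, this excludes only a proper algebraic set of points $a$. Some $F$ satisfies both \eqref{aut} and $F\phi(a)=a$. For this $F$,
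\[
q(x_0,\dots,x_t)=Q(F,x_0)=Q(F,a)=q(a,\dots,a).
\]
Any two regular paths admit a common $a$. So $q$ is constant on the regular paths, which are dense. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $\mathcal E$ be the Zariski closure of the set of all $x_0$ such that $\phi(x_0)=0$, or such that for some $t<N$ the slice of $\mY_t$ over $x_0$ has codimension at most one in $\R^{nt}$. By Lemma~\ref{key}, $\mathcal E$ is proper. Fix $x_0\notin\mathcal E$. Until Step~4 we also fix the seed, so that the design is deterministic.

\emph{Step 1: removing redundant samples.} Suppose that $T>N$ and that \eqref{basis} holds. The first $N$ samples determine a gain $K$ with $u_t=K\phi(x_t)$ for $t<N$, and they determine $A+BK$. Each later sample reveals exactly $Bv_t$, where $v_t=u_t-K\phi(x_t)$. The designer can give $v_t$ any value, whatever the state is. If the design calls for a $v_t$ in the span of the earlier ones, we compute its outcome from the data and apply an independent vector instead. The states of the original design can still be computed, so its verdict is unchanged. Since $T-N<m$, we may assume that $Z$ has full column rank whenever \eqref{basis} holds.

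\emph{Step 2: measures on the level sets.} Let $\rho\ge0$ be a continuous function with compact support in $\mO$. For an affine subspace $\Lambda\subseteq\Sigma$, let $\nabla_\Lambda f$ be the gradient of $f$ along $\Lambda$. Define $\lambda_{\Lambda,s}$ as the surface measure, weighted by $\rho/\|\nabla_\Lambda f\|$, on
\[
\{\theta\in\Lambda\mid f(\theta)=s,\ \nabla_\Lambda f(\theta)\ne0\}.
\]
This is the slice at level $s$ of the measure $\rho\,d\theta$ on $\Lambda$. We write $|\cdot|$ for total mass, put $\mu_s=\lambda_{\Sigma,s}$, and choose $\rho$ so that $|\mu_0|=1$. Since $\nabla f\ne0$ on the support of $\rho$, we have $|\mu_s|\to1$ as $s\to0$. We use two facts.

\begin{enumerate}
\item[(i)] The mass $|\lambda_{\Lambda,s}|$ is lower semicontinuous in $(\Lambda,s)$ when $\dim\Lambda$ is fixed. Indeed, by the implicit function theorem, every compact part of the above hypersurface persists under small changes of $(\Lambda,s)$, and its weight changes continuously.
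\item[(ii)] Let $\Lambda$ be a translate of $\{\Delta\mid\Delta L=0\}$ for a subspace $L$, let $z$ have distance $\ell>0$ from $L$, and put $\Lambda_y=\{\theta\in\Lambda\mid\theta z=y\}$. The restriction of $\lambda_{\Lambda,s}$ to the points where $\nabla_{\Lambda_{\theta z}}f(\theta)\ne0$ equals $\ell^{-n}\int_{\R^n}\lambda_{\Lambda_y,s}\,dy$. Indeed, near such a point $(f,\theta z)$ is part of a coordinate system on $\Lambda$, and the formula is Fubini's theorem in these coordinates.
\end{enumerate}

Each path $\pi=(x_1,\dots,x_t)\in\R^{nt}$ determines, through the design, the matrix $Z_t=[z_0,\dots,z_{t-1}]$ and the set $\Lambda_t(\pi)$ of consistent systems. Let $W(\theta)=\im\nabla f(\theta)'$. Let $G_t$ be the set of systems $\theta$ along whose trajectory $Z_t$ has full column rank and $W(\theta)\not\subseteq\im Z_t$. The second condition says that $\nabla_{\Lambda_t}f(\theta)\ne0$. The sets $G_t$ decrease, and repeated use of (ii) gives
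\begin{equation}\label{disint}
\mu_s|_{G_t}=\int_{\R^{nt}}\det(Z_t'Z_t)^{-n/2}\,\lambda_{\Lambda_t(\pi),s}\,d\pi ,
\end{equation}
where the integrand is read as zero if $Z_t$ is rank deficient. In particular, under $\mu_s|_{G_T}$ the path has the density
\begin{equation}\label{density}
p_s=\det(Z'Z)^{-n/2}\,|\lambda_{\Sigma_\mD,s}| .
\end{equation}

\emph{Step 3: $\mu_0(G_t)=1$ for all $t\le T$.} This is clear for $t=0$. Assume it for $t-1$. By \eqref{disint}, it suffices to show that $G_t$ has full $\lambda_{\Lambda_{t-1},0}$-measure for almost every $\pi=(x_1,\dots,x_{t-1})$. Note that $\pi$ already determines $Z_t$.

\textbf{Case I: $t<N$.} For almost every $\pi$, the set $\mY(\pi)=\{y\mid(x_0,\pi,y)\in\mY_t\}$ has codimension at least two in $\R^n$. Then $\phi(x_0),\dots,\phi(x_{t-1})$ are independent, so $Z_t$ has full column rank. The affine map $\theta\mapsto\theta z_{t-1}$ from $\Lambda_{t-1}$ to $\R^n$ is therefore onto, and the preimage of $\mY(\pi)$ has codimension at least two in $\Lambda_{t-1}$.

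Let $M\subset\Lambda_{t-1}$ be the hypersurface that carries $\lambda_{\Lambda_{t-1},0}$. Suppose that $\{\theta\in M\mid W(\theta)\subseteq\im Z_t\}$ has positive measure. Being semialgebraic, it contains a nonempty relatively open set $M_1\subseteq M$. Every constant vector field $\Delta$ with $\Delta Z_t=0$ is tangent to $M_1$. Hence each $\theta\in M_1$ has a neighborhood in $\theta+\{\Delta\mid\Delta Z_t=0\}$ that lies in $M_1$. The polynomial $f$ then vanishes on this whole affine space, which is the consistent set at time $t$. Lemma~\ref{key} gives $\theta z_{t-1}\in\mY(\pi)$ for all $\theta\in M_1$. This is impossible, because $M_1$ has codimension one.

\textbf{Case II: $t\ge N$.} Since $\phi(x_0)\ne0$, condition \eqref{basis} holds for almost every $\pi$. By Step~1, $Z_t$ has full column rank. For every $\theta\in\mO$ with $f(\theta)=0$,
\[
\dim(\im Z_t\cap\mU)=t-N<r\le\dim(W(\theta)\cap\mU).
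\]
Hence $W(\theta)\not\subseteq\im Z_t$. This completes the induction and shows that $\int p_0\,d\pi=1$.

\emph{Step 4: two hypotheses.} Choose signs $\alpha,\beta\in\{-1,0,1\}$ with opposite verdicts. On each path, the announced verdict is wrong for one of them. Hence, for $\varepsilon>0$,
\begin{equation}\label{lecam}
\mu_{\alpha\varepsilon}(\text{error})+\mu_{\beta\varepsilon}(\text{error})\ge\int\min\{p_{\alpha\varepsilon},p_{\beta\varepsilon}\}\,d\pi .
\end{equation}
Now average over the seed and let $\varepsilon\to0$. By (i), Fatou's lemma and Step~3, the lower limit of the right-hand side is at least one. If $e$ is the worst-case error probability on $\mO$, the left-hand side is at most $e(|\mu_{\alpha\varepsilon}|+|\mu_{\beta\varepsilon}|)$, which tends to $2e$. Thus $e\ge\frac12$. \qed

\section{Explicit minimum lengths for linear systems}\label{sec_lin}

In this section and the next, $\phi(x)=x$ and $N=n$. A square matrix is \emph{cyclic} if all its eigenvalues have geometric multiplicity one. We use the Hautus test and pole placement freely \citep{tsh}.

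\subsection{Structural and semialgebraic properties}

Let $H=[H_A,H_B]\ne0$. By \citet[Theorem~4]{kang}, the constraint $\operatorname{tr}(H'\theta)\le c$, or $\operatorname{tr}(H'\theta)=c$, is identified with $\rank H$ reset samples.

\begin{coro}\label{linear}
Let $\mP$ be either constraint, and put $T^*=n+\rank H-\rank H_A$. For almost every $\hat\theta$ on the hyperplane $\operatorname{tr}(H'\theta)=c$, almost every $x_0$, and every sufficiently small ball $\Sigma_0$ centered at $\hat\theta$, the following holds. Some deterministic design of length $T^*$ is sufficiently rich on $\Sigma_0\times\{x_0\}$, and every shorter design has worst-case error probability at least $\frac12$.
\end{coro}

\begin{proof}
The lower bound is Theorem~\ref{main}. For the upper bound, use the design of Proposition~\ref{upper} with $\mL=\im H'$. The map $\theta\mapsto A+BK$ sends the hyperplane onto an affine space of codimension at most one, whereas the non-cyclic matrices have codimension at least three. So $\hat A+\hat BK$ is cyclic for almost every $\hat\theta$. Then \eqref{basis} holds at $\hat\theta$ for almost every $x_0$, and it persists near $\hat\theta$.
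\end{proof}

A sparsity pattern with several prescribed zeros has no face. For deterministic designs, the bound $n$ covers such properties as well.

\begin{theo}\label{semi}
Let $\Sigma_0$ be open and connected, and let $\mX_0\subseteq\R^n$ be open and nonempty. Let $\mP$ be any nontrivial semialgebraic property of linear systems. Every deterministic design that is sufficiently rich for $\mP$ on $\Sigma_0\times\mX_0$ has length at least $n$.
\end{theo}

\begin{proof}
See Appendix~\ref{app_semi}.
\end{proof}

\subsection{Properties that cost as much as the model}

Let $\Sigma_c$ be the set of controllable pairs. \citet[Theorem~1]{waarde} gives a deterministic design of length $n+m$ that achieves $\rank Z=n+m$ for every system in $\Sigma_c$ and every initial state. We show that it is optimal for two large classes of properties. The set $\Sigma_\mP$ is now arbitrary.

\begin{theo}\label{exact}
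Let $\mP$ be nontrivial on $\Sigma_c$.
\begin{enumerate}
\item[(a)] If $m=1$, the minimum length of a deterministic design that is sufficiently rich on $\Sigma_c\times\R^n$ is $n+1$.
\item[(b)] If the verdict depends only on $A$, the minimum length is $n+m$ for every $m$. This holds on $\Sigma_c\times\R^n$ and also on $\Sigma_c\times\{0\}$.
\end{enumerate}
\end{theo}

For a finite set $S\subset\C$, let $\mathcal A_S$ be the open dense set of cyclic real $n\times n$ matrices without eigenvalues in $S$. A \emph{move} replaces $A$ by $A+v\xi'$, where $v,\xi\in\R^n$ and $(\xi',A)$ is observable.

\begin{lemma}\label{moves}
Any two matrices in $\mathcal A_S$ are joined by finitely many moves inside $\mathcal A_S$.
\end{lemma}

\begin{proof}
A move preserves the observability of the pair, so it is reversible. The moves therefore split $\mathcal A_S$ into equivalence classes. For a cyclic $A$, choose a basis $\xi_1,\dots,\xi_n$ with each $(\xi_i',A)$ observable. Every matrix near $A$ has the form $A+\sum_iv_i\xi_i'$ with small $v_i$, and is reached in $n$ moves. Hence the classes are open.

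Fix a real diagonal matrix $D$ with distinct entries outside $S$. The matrices with the spectrum of $D$ form the connected set $\{VDV^{-1}\mid\det V>0\}$, so they lie in one class. By pole placement, every class contains such a matrix.
\end{proof}

For an observable pair $(\xi',A)$, let $b$ be the vector with
\begin{equation}\label{flat}
\xi'A^ib=0\quad(i<n-1),\qquad \xi'A^{n-1}b=1 .
\end{equation}
The product of the observability and controllability matrices is anti-triangular and invertible, so $(A,b)$ is controllable. For $A_1=A+v\xi'$ we have
\begin{equation}\label{same}
A_1^ib=A^ib\quad(i<n),\qquad A_1^nb=A^nb+v .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{exact}]
Only the lower bounds are needed.

(a) Suppose that a design of length $n$ is sufficiently rich. Write $R(A,b)=[b,Ab,\dots,A^{n-1}b]$. We make three observations about controllable systems.

First, systems with the same $R$ produce the same data from $x_0=0$. They therefore have the same verdict.

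Second, systems that produce the same linearly independent states $x_0,\dots,x_{n-1}$ have the same verdict. To see this, note that they receive the same inputs $u_0,\dots,u_{n-1}$. For each value $y$ of $x_n$, define $A_y$ by
\[
A_yx_t=x_{t+1}-x_0u_t,\qquad t<n .
\]
The system $(A_y,x_0)$ produces the path that ends in $y$. For $t<n$, the vector $A_y^tx_0$ equals $x_t$ plus a combination of the earlier states whose coefficients depend only on the inputs. So $R(A_y,x_0)$ is invertible and independent of $y$. By the first observation, all systems $(A_y,x_0)$ have one verdict. Sufficient richness transfers it to the given systems.

Third, run $(A,b)$ from $x_0=b$. The states $x_0,\dots,x_{n-1}$ are independent. For $i\le n$, the first $i$ states and inputs depend only on the first $i$ columns of $R(A,b)$. Take any $c\notin\spn\{x_0,\dots,x_{n-2}\}$ and define $\tilde A$ by
\[
\tilde Ac=x_0,\qquad \tilde Ax_t=x_{t+1}-cu_t\quad(t<n-1).
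\]
For $1\le i<n$, the vector $\tilde A^ic$ equals $x_{i-1}$ plus a combination of $c,x_0,\dots,x_{i-2}$ whose coefficients depend only on $u_0,\dots,u_{i-2}$. Thus $(\tilde A,c)$ is controllable, and the first $i+1$ columns of $R(\tilde A,c)$ depend only on $c$ and the first $i$ columns of $R(A,b)$. Since $(\tilde A,c)$ also produces $x_0,\dots,x_{n-1}$, it has the verdict of $(A,b)$.

Now take two controllable systems whose matrices $R$ agree in the first $i$ columns, where $0\le i<n$. Apply the third construction to both, with a common $c$. The verdicts are unchanged, and the new matrices agree in $i+1$ columns. After at most $n$ rounds the matrices are equal. Hence any two controllable systems have the same verdict, a contradiction.

(b) Suppose that a design of length $n+m-1$ is sufficiently rich from $x_0=0$. Fix $1\le k\le m$. Let $J\in\R^{k\times m}$ have full row rank and annihilate the first $m-k$ inputs that the design applies when all states are zero. A system $(A,\tilde BJ)$ stays at zero during these steps. Afterwards it behaves as the $k$-input system $(A,\tilde B)$, started at zero and driven by $Ju_t$ for $n+k-1$ steps. We call these the reduced data. Two controllable $k$-input systems that are consistent with the same reduced data have the same verdict.

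Take $k=1$ and $b$ as in \eqref{flat}. By \eqref{same}, the controllable systems $(A,b)$ and $(A+v\xi',b)$ have the same reduced data. So moves preserve the verdict. By Lemma~\ref{moves}, all cyclic matrices have one verdict.

Suppose that the state matrix $A$ of some system in $\Sigma_c$ has the other verdict. Choose $A$ so that its largest geometric multiplicity $k$ is minimal, and then so that it has the fewest eigenvalues of geometric multiplicity $k$. We have $2\le k\le m$. Let $\lambda$ be such an eigenvalue, and choose $\tilde B\in\R^{n\times k}$ with $(A,\tilde B)$ controllable. Let $\mathcal H\subseteq\C^{n+k}$ be the left kernel of the matrix $Z$ of its reduced data. It is nonzero, since $Z$ has $n+k-1$ columns.

We claim that some $h=[\xi',\eta']'\in\mathcal H$ has $\xi'\ker(A-\lambda I)\ne0$. By the Hautus test, the kernel of $[A-\lambda I,\tilde B]$ has dimension $k$, so it equals $\ker(A-\lambda I)\times\{0\}$. If the claim fails, every $h\in\mathcal H$ has the form $h'=w'[A-\lambda I,\tilde B]$ for a unique $w$. Along the reduced data this gives $w'x_{t+1}=\lambda w'x_t$, and hence $w'x_t=0$ throughout. So $h\mapsto[w',0]'$ is an injective linear map of $\mathcal H$ into itself. An eigenvector of this map satisfies
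\[
[w',0]=\nu\,w'[A-\lambda I,\tilde B],\qquad w\ne0,\ \nu\ne0 .
\]
Then $w$ is a left eigenvector of $A$ with $w'\tilde B=0$, which contradicts controllability. This proves the claim. Taking the real or the imaginary part, we may assume that $h$ is real.

Choose a small real $v\notin\im(A-\lambda I)$. The system $(A+v\xi',\tilde B+v\eta')$ is controllable and has the same reduced data, so $A+v\xi'$ has the verdict of $A$. The geometric multiplicity of $\lambda$ has dropped to $k-1$. Any eigenvalue of $A+v\xi'$ of geometric multiplicity at least two is an eigenvalue of $A$, and for small $v$ its multiplicity has not increased. This contradicts the choice of $A$.
\end{proof}

\section{Sufficient richness of offline inputs}\label{sec_off}

We finally consider an input $u_0,\dots,u_{T-1}$ that is fixed before the experiment. It is PE of order $n+1$ if its Hankel matrix with $n+1$ block rows has full row rank. This requires $T\ge(m+1)(n+1)-1$. \citet{shakouriA} proved that this condition is necessary for identifying the whole model. We combine their construction with Lemma~\ref{moves} to show that it is necessary for a single bit about $A$.

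\begin{theo}\label{offline}
Let the verdict depend only on $A$, and suppose that it is non-constant on $\mathcal A_S$ for every finite $S\subset\C$. A fixed input is sufficiently rich for $\mP$ on $\Sigma_c\times\R^n$ if and only if it is PE of order $n+1$.
\end{theo}

The hypothesis holds if each verdict occurs on an open set of matrices. For $n\ge2$ it also holds for the property $a_{ij}=0$.

\begin{proof}
($\Leftarrow$) A PE input of order $n+1$ gives $\rank Z=n+m$ for every controllable system and every initial state \citep{willems}.

($\Rightarrow$) If the input is not PE of order $n+1$, there are rows $p_0,\dots,p_n\in\R^{1\times m}$, not all zero, such that
\[
\sum_{i=0}^np_iu_{t+i}=0,\qquad 0\le t<T-n .
\]
Let $S$ be the finite set of zeros of $p(\zeta)=\sum_ip_i\zeta^i$. Consider a move from $A$ to $A_1=A+v\xi'$ inside $\mathcal A_S$. Take $b$ from \eqref{flat} and put
\[
B=\sum_{i=0}^nA^ibp_i,\qquad B_1=\sum_{i=0}^nA_1^ibp_i=B+vp_n ,
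\]
where the last equality follows from \eqref{same}. A left eigenvector $w$ of $A$ with eigenvalue $\lambda$ satisfies $w'B=(w'b)p(\lambda)\ne0$. So $(A,B)$ is controllable, and the same argument applies to $(A_1,B_1)$.

Let $\chi(\zeta)=\sum_i\chi_i\zeta^i$ be the characteristic polynomial of $A$. By \eqref{flat}, the function $\xi'(\zeta I-A)^{-1}A^ib$ equals $\zeta^i/\chi(\zeta)$ for $i<n$, and $\zeta^n/\chi(\zeta)-1$ for $i=n$. Thus the output $y_t=\xi'x_t+p_nu_t$ of $(A,B)$ has the transfer function $p/\chi$. By the Cayley--Hamilton theorem, for every initial state,
\[
\sum_{i=0}^n\chi_iy_{t+i}=\sum_{i=0}^np_iu_{t+i}=0,\qquad 0\le t<T-n .
\]
By observability, some $x_0$ makes $y_t=0$ for $t<\min\{n,T\}$. Then $y_t=0$ for all $t<T$, so $(A,B)$ and $(A_1,B_1)$ produce the same data from $x_0$. If the input were sufficiently rich, every move inside $\mathcal A_S$ would preserve the verdict. By Lemma~\ref{moves}, this contradicts the hypothesis.
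\end{proof}

\section{Conclusion and future works}\label{sec_con}

For properties with a face, the large sample savings of direct property ID come from the freedom to choose the state. On a noise-free trajectory from a generic initial state, such a property costs at least as much as identifying the drift. We close with the limits of this statement.

\begin{itemize}
\item The assumptions of Theorem~\ref{main} cannot simply be dropped. From the exceptional state $x_0=e_1$, one sample decides Example~\ref{ex1}. Under the non-open prior that $A$ is diagonal, one sample from a generic state identifies $A$. For $m=n\ge3$, the property $[A,B]=[0,I]$ has no face, and two samples decide it almost surely: apply a Gaussian $u_0$ and $u_1=0$, and test whether $x_1=u_0$ and $x_2=0$.
\item For a general property with a face, we locate the minimum length only up to the additive term $m$. Its exact value outside the classes of Section~\ref{sec_lin} remains open.
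\item The margin $\varepsilon$ in Corollary~\ref{margin} is not quantified, and systems far from the boundary may need fewer samples. Quantitative bounds, noisy data and unmeasured states are left for future work.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{position}}\label{app_pos}

Let $V$ be the complex span of the components of $\phi$. If the lemma fails, the dependent tuples contain a hypersurface $\{q=0\}$. By symmetry, we may assume that $q$ involves $x_{t-1}$.

Let $\mathcal T$ be the set of tuples $(x_0,\dots,x_{t-2})$ whose vectors $\phi(x_i)$ are independent and whose points are all zeros of one irreducible $g\in V$ of degree $d$. For $t=1$ it consists of the empty tuple. The set $\mathcal T$ is nonempty. Indeed, take $g$ from Assumption~\ref{ass}. An element of $V$ that vanishes on $\{g=0\}$ is divisible by $g$, so it is a scalar multiple of $g$. Hence the vectors $\phi(x)$ with $g(x)=0$ span a space of dimension $N-1$.

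The set $\mathcal T$ is also open in the Euclidean topology. The space of elements of $V$ that vanish at the tuple varies continuously, and irreducibility is an open condition among polynomials of degree $d$.

We can therefore choose a tuple in $\mathcal T$ for which $q(x_0,\dots,x_{t-2},\cdot)$ is non-constant. Let $q_1$ be an irreducible factor of this polynomial. At each zero $x$ of $q_1$, the vector $\phi(x)$ lies in the span of $\phi(x_0),\dots,\phi(x_{t-2})$. So $q_1$ divides every element of $V$ that vanishes at the tuple. One of these elements is irreducible of degree $d$. Thus $\deg q_1=d$, and they are all scalar multiples of $q_1$. But they form a space of dimension $N-t+1\ge2$, a contradiction. \qed

\section{Proof of Corollary~\ref{margin}}\label{app_margin}

We may take $T=N-1$. Suppose that the claim fails. Then there are $\varepsilon_k\to0$ and designs with $\|u_t\|\le\bar u$ whose error probability is below $\frac12-\delta$ on $\{\theta\in\mO\mid|f(\theta)|=\varepsilon_k\}$.

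Feed the $k$-th design with fictitious independent standard Gaussian states $x_1,\dots,x_T$, and let $\gamma(\pi)$ be their joint density. Let $\nu_k$ be the resulting law of the states and inputs. The function $p_s$ in \eqref{density} depends only on $s$ and the data. By fact~(i), it is nonnegative and jointly lower semicontinuous in them. Averaging \eqref{lecam} over the seed gives
\begin{equation}\label{overlap}
\int\frac{\min\{p_{\varepsilon_k},p_{-\varepsilon_k}\}}{\gamma}\,d\nu_k\le\Big(\frac12-\delta\Big)\big(|\mu_{\varepsilon_k}|+|\mu_{-\varepsilon_k}|\big).
\end{equation}

The laws $\nu_k$ are tight, so a subsequence converges weakly to a law $\nu$. Under each $\nu_k$, the state $x_{t+1}$ is standard Gaussian and independent of $(x_1,\dots,x_t,u_0,\dots,u_t)$. This passes to $\nu$. Hence $\nu$ arises in the same way from the randomized design that draws $u_t$ from its conditional law given the past. Step~3 of the proof of Theorem~\ref{main}, applied to each seed of this design, gives $\int(p_0/\gamma)\,d\nu=1$.

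By the portmanteau theorem, the lower limit of the left-hand side of \eqref{overlap} along the subsequence is at least one. The right-hand side tends to $1-2\delta$, a contradiction. \qed

\section{Proof of Theorem~\ref{semi}}\label{app_semi}

The case $n=1$ is clear. Let $n\ge2$, and suppose that a design of length $T=n-1$ is sufficiently rich.

If each verdict occurs on an open subset of $\Sigma_0$, Lemma~\ref{face} gives a face $(f,\mO)$. Announce $\mP$ exactly when $\Sigma_\mD\cap\mO\cap\Sigma_\mP\ne\emptyset$. This rule is Borel and never errs on $\mO$, which contradicts Theorem~\ref{main} for $x_0\in\mX_0\setminus\mathcal E$.

Otherwise one verdict occurs in $\Sigma_0$ only on a set of positive codimension. Choose a ball $\mO\subseteq\Sigma_0$ in which this set is a nonempty smooth submanifold $M$, and shrink $\mX_0$ to a ball. The design ensures that
\begin{equation}\label{cert}
\Sigma_\mD\cap\mO\subseteq M\qquad\text{for all }(\theta,x_0)\in M\times\mX_0 .
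\end{equation}

\emph{Step 1: a smooth design.} Call a complete data record winning if $\Sigma_\mD\cap M=\emptyset$ or $\Sigma_\mD\cap\mO\subseteq M$. Call a shorter record winning if some next input makes it winning for every next state. These sets of records are semialgebraic by the Tarski--Seidenberg theorem, and every $x_0\in\mX_0$ is winning. By semialgebraic choice, \eqref{cert} holds for a semialgebraic design.

Semialgebraic maps are smooth on a dense open set. So there is a nonempty open subset of $M\times\mX_0$ on which all $x_t$ and $u_t$ are smooth functions of $(\theta,x_0)$. After shrinking it, we may assume that each matrix $[x_0,\dots,x_t]$ and each map $(\theta,x_0)\mapsto(x_0,\dots,x_t)$ has constant rank there. Fix a point $(\bar\theta,\bar x_0)$ of this subset. The input $u_t$ is constant on the fibers of the latter map. By the constant rank theorem, near the chosen point, $u_t=\kappa_t(x_0,\dots,x_t)$ with a smooth $\kappa_t$.

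Let $\Lambda$ be the set $\Sigma_\mD$ of $(\bar\theta,\bar x_0)$. By \eqref{cert}, all $\theta\in\Lambda$ near $\bar\theta$ lie in $M$, and they share one trajectory $\bar x_0,\dots,\bar x_{n-1}$. For these systems, the derivatives $\Phi_t(\theta)=\partial x_t/\partial x_0$ at $\bar x_0$ satisfy
\begin{equation}\label{var}
\Phi_0=I,\qquad \Phi_{t+1}=A\Phi_t+B\sum_{i\le t}K_{ti}\Phi_i .
\end{equation}
Here $K_{ti}=\partial\kappa_t/\partial x_i$ is evaluated on the common trajectory and does not depend on $\theta$. We use \eqref{var} to extend $\Phi_t$ to a polynomial on all of $\Lambda$. Let $\xi$ be a unit vector orthogonal to $\bar x_0,\dots,\bar x_{n-2}$.

\emph{Step 2: the states are independent.} Suppose that $\bar x_j$ is the first state that depends on its predecessors, where $j\le n-1$. Then $\xi'\bar x_j=0$. Since the ranks are constant, a relation $\sum_{t\le j}c_tx_t=0$ with $c_j=1$ and smooth coefficients holds near the chosen point. At $\bar x_0$, the coefficients are the same for all nearby $\theta\in\Lambda$. Differentiating in $x_0$ and multiplying by $\xi'$ gives
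\[
\sum_{t\le j}c_t\,\xi'\Phi_t(\theta)=0
\]
near $\bar\theta$ in $\Lambda$, and hence on all of $\Lambda$. Substitute $\theta=\bar\theta+s[\xi\xi',0]\in\Lambda$. By \eqref{var}, the coefficient of $s^j$ is $\xi'\ne0$, a contradiction. So $\bar x_0,\dots,\bar x_{n-1}$ is a basis and $\xi'\bar x_{n-1}\ne0$.

\emph{Step 3: a normal vector.} Fix $\theta\in\Lambda$ near $\bar\theta$, and let $w'$ be a nonzero row of a matrix normal to $M$ at $\theta$. By \eqref{cert}, for every $x_0$ near $\bar x_0$ this matrix is orthogonal to all $\Delta$ with $\Delta Z=0$. Hence $w=\sum_{t\le n-2}c_t(x_0)z_t$, with smooth coefficients that are not all zero. Differentiate the first $n$ components in $x_0$ and multiply by $\xi'$. This gives $\sum_{t\le n-2}c_t\,\xi'\Phi_t(\theta)=0$. Thus the rows $\xi'\Phi_0,\dots,\xi'\Phi_{n-2}$ are dependent on an open subset of $\Lambda$. Their maximal minors are polynomials, so they are dependent on all of $\Lambda$.

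However, $\Lambda$ contains a system $[F,0]$ with $F\bar x_t=\bar x_{t+1}$ for $t\le n-2$, and there $\Phi_t=F^t$. The number $\xi'F^t\bar x_i$ is zero for $t+i<n-1$ and nonzero for $t+i=n-1$. So the rows are independent at $[F,0]$, a contradiction. \qed

\end{document}
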